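\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xd}{x^{\dag}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\scp}[2]{\langle {#1},{#2}\rangle}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\newcommand{\Fro}{\textnormal{Fro}}
\newcommand{\RB}{\mathcal{R}_{\textnormal{Bayes}}}
\newcommand{\RE}{\mathcal{R}_{\textnormal{Ext}}}
\newcommand{\RV}{\mathcal{R}_{\textnormal{Var}}}
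\newcommand{\RC}{\mathcal{R}_{\textnormal{Cvx}}}
\newcommand{\xT}{\hat{x}_{\textnormal{Tikh}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How much the noise model matters:\\ The performance gap of nonlinear regularizers for log-concave signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned variational methods for linear inverse problems often keep a least squares data term whatever the noise is. For quadratic regularizers this is known to cause a performance gap. We bound the gap for nonlinear regularizers and measure it against the Bayes risk. The forward matrix is arbitrary and the signal is log-concave. The noise is independent of the signal, and the Hessian of its negative log-density lies between two positive multiples of the identity with ratio $\kappa$.

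We prove that the optimal risk of convex regularization followed by one scalar extrapolation step is at most $(\kappa+1)^2/(4\kappa)$ times the Bayes risk. No class of regularizers, with or without extrapolation, can guarantee a smaller factor. The proof bounds the nonlinear gap by an average of gaps of linear problems. Without extrapolation, and for Gaussian noise, an explicit convex regularizer has a relative gap of at most $81/8$ times the sharp value $(\kappa-1)^2/(4\kappa)$. Finally, we consider local operators, strongly log-concave priors with local Lipschitz interactions, and independent Gaussian noise with slowly varying variance. There the relative gap of convex regularization is at most quadratic in the local variation of the variance, however large $\kappa$ is.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the supervised learning of regularizers for a linear inverse problem $y=A\xd+\varepsilon$ with $A\in\RR^{m\times n}$. If the noise is not modeled, the default data term is least squares, and training amounts to the bilevel problem
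\begin{equation}\label{eq:bilevel}
\begin{aligned}
\minimize_{R}\quad & \EE\norm{\hat x_R(y)-\xd}^2\\
\text{s.t.}\quad & \hat x_R(y)\in\argmin_x \tfrac12\norm{Ax-y}^2+R(x).
\end{aligned}
\end{equation}
The regularizer $R$ is trained on the true noise, so it can try to make up for the data term. Banert, Brauer, Lorenz and Tondji~\cite{banert} showed that quadratic regularizers cannot always do so: for non-white noise they may stay behind the best affine reconstruction. They asked what determines the size of this gap.

The regularizers that are learned in practice are not quadratic. Their benchmark is the posterior mean, whose risk $\RB$ is the smallest among all reconstruction maps. We therefore ask how much is lost against $\RB$ if $R$ is unrestricted but the data term is wrong.

We study this question for log-concave signals. These include total variation and $\ell^1$-type priors and uniform distributions on convex bodies. The noise is independent of the signal and has a density $e^{-D}$ with $\beta^{-1}I\mleq\nabla^2D\mleq\alpha^{-1}I$. We put
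\[
\kappa=\frac\beta\alpha,\qquad \gamma(\kappa)=\frac{(\kappa-1)^2}{4\kappa}.
\]
For Gaussian noise one can take for $\kappa$ the condition number of the covariance. Under these assumptions we prove the following.
\begin{enumerate}
\item Suppose that a convex regularizer is learned together with one scalar extrapolation parameter. Then the optimal risk is at most $(1+\gamma(\kappa))\RB$, for every $A$ and in every dimension. The constant cannot be improved, not even with nonconvex regularizers (Theorem~\ref{thm:sharp}). This follows from two-sided bounds for each individual problem, in terms of the linear problem solved in~\cite{banert} (Theorem~\ref{thm:sandwich}).
\item For Gaussian noise, an explicit convex regularizer without extrapolation has risk at most $(1+\frac{81}{8}\gamma(\kappa))\RB$ (Theorem~\ref{thm:convex}). Hence, for Gaussian noise, the worst relative gap of~\eqref{eq:bilevel} lies between $\gamma(\kappa)$ and $\frac{81}8\gamma(\kappa)$ for all $\kappa$. For a fixed injective $A$ and a fixed signal density, extrapolation gains nothing to leading order as the noise is deformed into white Gaussian noise (Theorem~\ref{thm:nearly-white}).
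\item Suppose that the noise has independent Gaussian entries, and that the prior potential is a positive multiple of $\norm x^2$ plus convex Lipschitz interactions. If the noise variance changes by a small fraction $h$ over the range of $A$ and of the interactions, then convex regularization has a relative gap $O(h^2)$. The constant depends on a signal-to-noise parameter, but not on $\kappa$ or the dimension (Theorem~\ref{thm:local}).
\item For Gaussian noise and injective $A$, the gap vanishes exactly if the components of $A\xd$ in the eigenspaces of the noise covariance are independent (Theorem~\ref{thm:nogap}).
\end{enumerate}
All statements concern population risks. We do not know whether the exact constant in the first item holds at a fixed $\kappa$ without extrapolation.

\subsection{State of the art}
\label{sec:sota}

The case of a matching data term is well understood. Alberti et al.~\cite{alberti} showed that the best Tikhonov regularizer then gives the best affine reconstruction. Gribonval~\cite{gribonval} showed that the posterior mean in white Gaussian denoising is a penalized least squares estimator for every prior. Gribonval and Machart~\cite{machart} extended this to inverse problems and colored Gaussian noise, with the correctly weighted data term. For log-concave priors the penalty is convex, see also~\cite{louchet,darbon}.

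For a data term that does not match, the nonlinear results known to us are qualitative. Gribonval and Nikolova~\cite{gn-prox,gn-bayes} characterized proximal maps as subgradients of convex functions. They deduced that, in multivariate additive denoising, white Gaussian noise is the only noise for which the above representation holds for all priors. An asymmetric Jacobian is also the obstruction found by Reehorst and Schniter~\cite{reehorst} for regularization by denoising. These results do not say how much risk is lost. Two recent works treat a wrong scalar noise level. Behrens et al.~\cite{behrens} bound its effect on worst-case errors of Tikhonov regularization, and Liu~\cite{liu} shows that for compactly supported priors one regularizer cannot reproduce nontrivial posterior means at two levels. In~\eqref{eq:bilevel} a scalar mismatch is harmless, because $R$ is retrained.

For linear estimators, the Kantorovich constant $1+\gamma(\kappa)=(\kappa+1)^2/(4\kappa)$ is the classical bound on the inefficiency of ordinary against generalized least squares~\cite{watson,marshall}. Our example for sharpness is the classical one. What is new is that the same constant holds against the Bayes risk, for non-Gaussian signals and noise.

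Our main tool is the $L^2$ method of H\"ormander~\cite{hormander}. For invertible $A$, the upper bound in Theorem~\ref{thm:sandwich} is an instance of the Brascamp--Lieb inequality for differential forms, see Le Peutrec~\cite{lepeutrec}. We give a direct proof that covers every $A$. Further tools are credited where they are used.

Section~\ref{sec:setup} fixes the assumptions and the methods. Section~\ref{sec:average} relates the nonlinear gap to linear problems, and Section~\ref{sec:worst} derives the sharp bound. Section~\ref{sec:convex} treats convex regularizers without extrapolation. Section~\ref{sec:discussion} discusses the results and characterizes the problems without a gap, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}
\label{sec:notation}

We write $\scp\cdot\cdot$ for the Euclidean and the Frobenius inner product, $\norm\cdot_\Fro$ and $\norm\cdot_{\textnormal{op}}$ for the Frobenius and the operator norm, and $\mleq$ for the order of symmetric matrices. The Jacobian of a map $f$ is $\nabla f=(\partial_jf_i)_{ij}$, and $b^*$ is the conjugate transpose of $b$.

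A probability measure is \emph{log-concave} if it has a log-concave density on some affine subspace. We use Pr\'ekopa's theorem~\cite{prekopa}: integrating out some variables of a log-concave function leaves a log-concave function. We also use the Brascamp--Lieb inequality in the following form. Let $\nu$ be a log-concave probability measure, let $U\in C^2$ be strongly convex, and let $u$ have a law proportional to $e^{-U}\nu$. Then
\begin{equation}\label{eq:BL}
\Var\varphi(u)\le\EE\scp{\nabla^2U(u)^{-1}\nabla\varphi(u)}{\nabla\varphi(u)}
\end{equation}
for all $\varphi\in C^1$ with polynomially bounded gradient. If $\nu$ has a smooth positive density, this follows from~\cite[Theorem 4.1]{bl}. The general case follows by convolving $\nu$ with Gaussians of vanishing variance.

\section{Problem setup}
\label{sec:setup}

Throughout the paper, $A\in\RR^{m\times n}$ is arbitrary, $y=A\xd+\varepsilon$, and the following holds.
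\begin{description}
\item[Signal:] The law $\pi$ of $\xd$ is log-concave.
\item[Noise:] The noise $\varepsilon$ is independent of $\xd$. It has a density $e^{-D}$ with $D\in C^2(\RR^m)$ and $\beta^{-1}I\mleq\nabla^2D\mleq\alpha^{-1}I$, where $0<\alpha\le\beta$ and $\kappa=\beta/\alpha$.
\end{description}
For $\varepsilon\sim\cN(0,\Sigma)$ the second condition means $\alpha I\mleq\Sigma\mleq\beta I$.

The data $y$ have a positive log-concave density $p=e^{-V}$ of class $C^2$. We write $\norm f_p^2=\EE\norm{f(y)}^2$ for the norm of $L^2(p)$, and
\[
\bar x(y)=\EE(\xd\mid y),\quad C(y)=\Cov(\xd\mid y),\quad J(y)=\nabla\bar x(y),\quad H(y)=\nabla^2V(y).
\]
With $\xi=\nabla D(\varepsilon)$ and $Q=\nabla^2D(\varepsilon)$, differentiation under the integral gives
\begin{equation}\label{eq:JH}
J=-\Cov(\xd,\xi\mid y),\qquad H=\EE(Q\mid y)-\Cov(\xi\mid y).
\end{equation}
Since $H\mgeq0$, both $H$ and $\Cov(\xi\mid y)$ are bounded by $\alpha^{-1}I$. Hence $JJ^T\mleq\alpha^{-1}C$, and $J\in L^2(p)$. The risk of a reconstruction map $f$ is
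\[
\EE\norm{f(y)-\xd}^2=\RB+\norm{f-\bar x}_p^2,\qquad \RB=\EE\tr C(y).
\]

We compare three methods. In each case the optimal risk is the infimum over the parameters.
\begin{description}
\item[Variational regularization ($\RV$):] The parameter is any proper function $R\colon\RR^n\to\RR\cup\{\infty\}$ for which the lower level problem in~\eqref{eq:bilevel} has a solution for every $y$. The set of solutions depends only on $A^Ty$, and we require the selection $\hat x_R(y)$ to be a Borel function of $A^Ty$.
\item[Convex regularization ($\RC$):] In addition, $R$ is convex.
\item[Extrapolated regularization ($\RE$):] The parameters are a convex $R$ and a number $t\ge1$. The reconstruction is
\[
\xT+t\,(\hat x_R-\xT),\qquad\text{where}\quad \xT(y)=(A^TA+I)^{-1}A^Ty.
\]
Linear combinations of regularized solutions are a classical device, see~\cite{hamarik}.
\end{description}

We construct convex regularizers with the following version of Moreau's characterization of proximal maps~\cite{moreau}.

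\begin{lemma}\label{lem:moreau}
Let $\phi\colon\RR^n\to\RR\cup\{\infty\}$ be convex, and finite and differentiable on a neighborhood of $\ran A^T$. Assume that for each $w\in\RR^n$ the function $u\mapsto\frac12\norm u^2-\phi(w+A^Tu)$ is convex or identically $-\infty$. Then $R=\phi^*-\frac12\norm{A\,\cdot}^2$ is convex, where $\phi^*$ is the convex conjugate, and the lower level problem has the unique solution $\hat x_R(y)=\nabla\phi(A^Ty)$.
\end{lemma}
\begin{proof}
Up to a constant, the objective is $\phi^*(x)-\scp{A^Ty}x$. This is at least $-\phi(A^Ty)$, with equality exactly for $x\in\partial\phi(A^Ty)=\{\nabla\phi(A^Ty)\}$. The substitution $z=w+A^TAx$ in $\phi^*(x)=\sup_z\scp zx-\phi(z)$ gives
\[
R(x)=\sup_w\ \scp wx+\tfrac12\norm{Ax}^2-\phi(w+A^TAx),
\]
which is a supremum of convex functions.
\end{proof}

The Jacobian of a smooth map $y\mapsto\nabla\phi(A^Ty)$ has the form $NA^T$ with symmetric $N$. The orthogonal complement of these matrices is
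\[
\cT=\{T\in\RR^{n\times m}: TA\text{ is skew-symmetric}\}.
\]
This leads to the closed subspace
\[
\cG=\{f\in L^2(p;\RR^n):\scp T{\nabla f}=0\text{ as a distribution, for all }T\in\cT\}.
\]

It is convenient to describe $\cG$ in \emph{normal coordinates}. Let $A=O_1\Lambda O_2^T$ be a singular value decomposition with nonzero singular values $\lambda_1,\dots,\lambda_r$, and let $E=\diag(\lambda_1,\dots,\lambda_r,1,\dots,1)\in\RR^{m\times m}$. We replace $y$ by $EO_1^Ty$, $f$ by $O_2^Tf$ and $T$ by $O_2^TTO_1E$. This preserves $\norm f_p$, $\scp T{\nabla f}$ and $\scp{TH}T$, and the vector $A^Ty$ gets the coordinates $(y_1,\dots,y_r,0,\dots,0)$. The orthogonal projection $\cP f$ of $\nabla f$ onto $\cT$ becomes
\begin{equation}\label{eq:P}
(\cP f)_{ij}=\begin{cases}
\frac12(\partial_jf_i-\partial_if_j)& i,j\le r,\\
0& i>r,\ j\le r,\\
\partial_jf_i& j>r,
\end{cases}
\end{equation}
and $\cG$ is the kernel of $\cP$.

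\begin{lemma}\label{lem:span}
Every map $\hat x_R$ of finite risk lies in $\cG$. The maps $y\mapsto\nabla\phi(A^Ty)$ with $\phi\in C_c^\infty(\RR^n)$ are dense in $\cG$, and
\[
\RE=\RB+\dist(\bar x,\cG)^2.
\]
\end{lemma}
\begin{proof}
We use normal coordinates and write $y'=(y_1,\dots,y_r)$. A map $\hat x_R$ depends only on $y'$. It is a subgradient of $\phi=(R+\frac12\norm{A\,\cdot}^2)^*$ at $(y',0)$. So its first $r$ components are almost everywhere the gradient of the finite convex function $\phi(\cdot,0)$, and $\cP\hat x_R=0$.

Now let $f\in\cG$. By~\eqref{eq:P} we have $f=(\nabla\psi(y'),k(y'))$ with $\psi\in H^1_{\textnormal{loc}}(\RR^r)$. The density of $y'$ is positive and continuous. We truncate the values of $\psi$, multiply by a wide cutoff function, and mollify. This approximates $\nabla\psi$ in $L^2(p)$ by the gradient of a test function $\tilde\psi$. We also approximate $k$ by a test function $\tilde k$. If $\chi$ is a test function with $\chi=1$ near $0$, then
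\[
\phi(z',z'')=\chi(z'')\bigl(\tilde\psi(z')+\scp{z''}{\tilde k(z')}\bigr)
\]
has the gradient $(\nabla\tilde\psi(y'),\tilde k(y'))$ at $(y',0)$. This proves density.

Since $\xT\in\cG$, the maps $\xT+\nabla\phi(A^T\cdot)$ are dense in $\cG$ as well. For large $t$, the function $\frac12\scp z{(A^TA+I)^{-1}z}+\phi(z)/t$ satisfies the assumptions of Lemma~\ref{lem:moreau}, because $(A^TA+I)^{-1}\succ0$ and $A(A^TA+I)^{-1}A^T\prec I$. So each of these maps is an extrapolated reconstruction. Conversely, every extrapolated reconstruction of finite risk lies in $\cG$.
\end{proof}

Thus one extrapolation parameter is as good as arbitrary linear combinations of variational reconstructions, and the optimal risks are ordered as
\[
\RB\le\RE\le\RV\le\RC.
\]
For $A=I$, the space $\cG$ consists of all square-integrable gradient fields, so $\RE$ is also the optimal risk of gradient step denoisers~\cite{hurault}.

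\section{Bounding the nonlinear gap by linear gaps}
\label{sec:average}

For $J\in\RR^{n\times m}$ and $H\mgeq0$ we define the \emph{linear gap}
\[
g(J,H)=\sup_{T\in\cT}\ 2\scp TJ-\scp{TH}T.
\]
Let $H$ be invertible. Then $\cT H$ is the orthogonal complement of $\{NA^T:N=N^T\}$ for the inner product $\scp{\cdot\,H^{-1}}{\cdot}$, and therefore
\begin{equation}\label{eq:g-primal}
g(J,H)=\min_{N=N^T}\norm{(NA^T-J)H^{-1/2}}_\Fro^2.
\end{equation}
This is the cost of replacing the linear map $J$ by a map $NA^T$ on data with covariance $H^{-1}$.

For a vector field $X$ on $\RR^m$ let $\delta X=\scp{\nabla V}X-\dv X$. Then
\begin{equation}\label{eq:ibp}
\EE\,\varphi\,\delta X=\EE\scp{\nabla\varphi}X\qquad\text{for }\varphi\in C^1_c.
\end{equation}
We need Bochner's identity with a cutoff. It holds for every density $e^{-V}$ with $V\in C^2$.

\begin{lemma}\label{lem:bochner}
For $X\in C^2(\RR^m;\RR^m)$ and $\chi\in C_c^\infty(\RR^m)$ it holds that
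\[
\EE\,\chi(\delta X)^2=\EE\,\chi\bigl[\scp{HX}X+\tr((\nabla X)^2)\bigr]+\EE\bigl[2\scp X{\nabla\chi}\delta X-\scp{\nabla^2\chi\,X}X\bigr].
\]
\end{lemma}
\begin{proof}
We have $\partial_k\delta X=(HX)_k+\delta\partial_kX$. Three applications of~\eqref{eq:ibp} give
\begin{align*}
\EE\,\chi(\delta X)^2&=\EE\scp X{\nabla\chi}\delta X+\EE\,\chi\scp{HX}X+\textstyle\sum_k\EE\,\chi X_k\,\delta\partial_kX,\\
\textstyle\sum_k\EE\,\chi X_k\,\delta\partial_kX&=\EE\,\chi\tr((\nabla X)^2)+\EE\scp{(\nabla X)X}{\nabla\chi},\\
\EE\scp X{\nabla\chi}\delta X&=\EE\scp{(\nabla X)X}{\nabla\chi}+\EE\scp{\nabla^2\chi\,X}X.
\end{align*}
The claim follows by combining them.
\end{proof}

\begin{theorem}[Two-sided bound for the gap]\label{thm:sandwich}
For a log-concave signal and noise as in Section~\ref{sec:setup} it holds that
\[
g\bigl(\EE J(y),\EE H(y)\bigr)\ \le\ \RE-\RB\ \le\ \EE\,g\bigl(J(y),H(y)\bigr).
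\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $T\in\cT$ and $v=T\nabla V$. By~\eqref{eq:ibp} and a cutoff, $\EE\scp vf=\EE\scp T{\nabla f}$ for all $f\in C^1$ with $f,\nabla f\in L^2(p)$. Hence $\norm v_p^2=\scp{T\,\EE H}T$ and $\EE\scp v{\bar x}=\scp T{\EE J}$. Moreover, $v$ is orthogonal to $\cG$ by the density in Lemma~\ref{lem:span}. For $f\in\cG$ we get
\[
\norm{\bar x-f}_p^2\ge2\EE\scp v{\bar x-f}-\norm v_p^2=2\scp T{\EE J}-\scp{T\,\EE H}T.
\]

\emph{Upper bound.} We use normal coordinates. Let $\mathcal H$ be the Hilbert space of all $f\in L^2(p)$ with $\cP f\in L^2(p)$. It contains $\bar x$. For $t>0$, let $f_t$ minimize $\norm{f-\bar x}_p^2+t\norm{\cP f}_p^2$ over $\mathcal H$. Put $v=\bar x-f_t$ and $T=t\cP f_t$, so that $T$ is now a field with values in $\cT$. The optimality condition is
\begin{equation}\label{eq:EL}
\EE\scp vf=\EE\scp T{\cP f}\qquad\text{for all }f\in\mathcal H.
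\end{equation}
Compactly supported $f$ show that the rows $T_i$ of $T$ satisfy $\delta T_i=v_i$ as distributions. In particular, $\dv T_i\in L^2_{\textnormal{loc}}$. We claim that
\begin{equation}\label{eq:apriori}
\EE\scp{TH}T\le\norm v_p^2.
\end{equation}

Let $S$ be a mollification of $T$. Then $S=\cP w$ for a smooth $w$. We show that
\[
\sum_i\tr((\nabla S_i)^2)=\sum_{i,j,k}\partial_kS_{ij}\,\partial_jS_{ik}\ge0
\]
by splitting the sum according to~\eqref{eq:P}. Write $w_{i,jk}=\partial_j\partial_kw_i$.
\begin{itemize}
\item The terms with $j,k>r$ are the squares $w_{i,jk}^2$.
\item For $j\le r<k$ only the indices $i\le r$ contribute. Since $S_{ij}=-S_{ji}$, we get $\sum\partial_kS_{ij}\,w_{i,jk}=\sum(\partial_kS_{ij})^2$. The terms with $k\le r<j$ give the same sum.
\item For $j,k\le r$ again only $i\le r$ contributes, and renaming indices gives
\[
\tfrac14\sum(w_{i,jk}-w_{j,ik})(w_{i,jk}-w_{k,ij})=\tfrac18\sum(w_{i,jk}-w_{j,ik})^2.
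\]
\end{itemize}
For $\chi\ge0$, Lemma~\ref{lem:bochner} now yields
\[
\EE\,\chi\scp{SH}S\le\sum_i\EE\bigl[\chi(\delta S_i)^2-2\scp{S_i}{\nabla\chi}\delta S_i+\scp{\nabla^2\chi\,S_i}{S_i}\bigr].
\]
As the mollification is removed, $S_i\to T_i$ and $\delta S_i\to v_i$ in $L^2_{\textnormal{loc}}$, so the inequality holds for $T$. We take $\chi=\chi_0(\cdot/\rho)$ with $0\le\chi_0\le1$ and $\chi_0(0)=1$, and let $\rho\to\infty$. Since $T$ and $v$ lie in $L^2(p)$, the terms with derivatives of $\chi$ vanish in the limit. This proves~\eqref{eq:apriori}.

The choice $f=v$ in~\eqref{eq:EL} gives $\norm v_p^2=\EE\scp TJ-t\norm{\cP f_t}_p^2\le\EE\scp TJ$. Together with~\eqref{eq:apriori} we obtain
\[
\norm{\bar x-f_t}_p^2\le2\EE\scp TJ-\norm v_p^2\le\EE\bigl[2\scp TJ-\scp{TH}T\bigr]\le\EE\,g(J,H).
\]
Comparison with $f=0$ shows that $f_t$ is bounded in $L^2(p)$ and that $\cP f_t\to0$ as $t\to\infty$. A weak limit point of $f_t$ therefore lies in $\cG$ and satisfies the same bound. Lemma~\ref{lem:span} completes the proof.
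\end{proof}

The two bounds coincide if $J$ and $H$ are constant.

\begin{corollary}[Gaussian signal and noise]\label{cor:gauss}
If $\xd$ and $\varepsilon$ are Gaussian, then $\RE$ is the smallest risk of a map $y\mapsto NA^Ty+b$ with symmetric $N$.
\end{corollary}
\begin{proof}
Here $\bar x$ is affine and $H^{-1}=\Cov(y)$. So~\eqref{eq:g-primal} is the smallest excess risk of such a map.
\end{proof}

\begin{remark}
The optimal $N$ in Corollary~\ref{cor:gauss} solves the Lyapunov equation of~\cite[Theorem 5.3]{banert}. In the Gaussian case, therefore, no nonlinear regularizer can reduce the gap found there. For other log-concave signals, the upper bound of Theorem~\ref{thm:sandwich} solves the same kind of linear problem separately at each $y$ and averages the costs. This is admissible although the resulting matrices $N(y)A^T$ need not form the Jacobian of any map.
\end{remark}

\section{The largest possible gap}
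\label{sec:worst}

It remains to bound the linear gap at a single $y$. The eigenvectors of the skew-symmetric matrix $TA$ reduce this to an inequality between complex numbers.

\begin{lemma}\label{lem:pointwise}
For every $y$ it holds that $g(J(y),H(y))\le\gamma(\kappa)\tr C(y)$.
\end{lemma}
\begin{proof}
We fix $y$, write $\gamma=\gamma(\kappa)$, and take all expectations conditionally on $y$. We first show that for $e\in\CC^n$, $b\in\CC^m$ and $\lambda\in\RR$,
\begin{equation}\label{eq:scalar}
A^Tb=\mathrm i\lambda e\quad\Longrightarrow\quad(\re e^*Jb)^2\le\gamma\,(e^*Ce)(b^*Hb).
\end{equation}
We may assume that $\norm b=1$. Define
\[
c=b^*ACA^Tb,\quad h=b^*Hb,\quad w=b^*AJb,\quad q=\EE\,b^*Qb,\quad\rho=\EE\,b^*Q^{-1}b.
\]
The eigenvalues of $Q^{-1}$ lie in $[\alpha,\beta]$, where $s+\alpha\beta/s\le\alpha+\beta$. Hence
\begin{equation}\label{eq:kant}
\rho+\alpha\beta q\le\alpha+\beta.
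\end{equation}
The conditional law of $u=A\xd$ is proportional to $e^{-D(y-u)}$ times a log-concave measure. For $\zeta\in\CC$, the function $\varphi(u)=b^*(\zeta u+\nabla D(y-u))$ has the derivative $b^*(\zeta I-Q)$. We compute its variance from~\eqref{eq:JH} and apply~\eqref{eq:BL} to its real and imaginary parts. This gives
\[
0\le|\zeta|^2c-2\re(\zeta w)+q-h\le|\zeta|^2\rho-2\re\zeta+q.
\]
Both inequalities hold for all $\zeta$, so
\begin{equation}\label{eq:two}
|w|^2\le c\,(q-h),\qquad|1-w|^2\le(\rho-c)\,h.
\end{equation}

Let $\lambda\neq0$. Then $c=\lambda^2e^*Ce$ and $\im w=-\lambda\re e^*Jb$, so we have to show $(\im w)^2\le\gamma ch$. If $ch=0$, then $w\in\{0,1\}$ by~\eqref{eq:two}. Otherwise put $s=c+\alpha\beta h$. From~\eqref{eq:kant} and~\eqref{eq:two} we get
\[
\alpha+\beta\ge s+\frac{|1-w|^2}h+\frac{\alpha\beta|w|^2}c\ge s+\frac{\alpha\beta}s+\frac{s\,(\im w)^2}{ch},
\]
where the last step minimizes over $\re w$. Therefore
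\[
\frac{(\im w)^2}{ch}\le\frac{\alpha+\beta}s-\frac{\alpha\beta}{s^2}-1\le\frac{(\alpha+\beta)^2}{4\alpha\beta}-1=\gamma.
\]

Let $\lambda=0$. Then $c=w=0$, and~\eqref{eq:two} gives $\rho h\ge1$. By~\eqref{eq:kant} we have $q\rho\le1+\gamma$, and so $q-h\le(q\rho-1)h\le\gamma h$. The Cauchy--Schwarz inequality and~\eqref{eq:JH} give $|e^*Jb|^2\le(e^*Ce)(q-h)$. This completes the proof of~\eqref{eq:scalar}.

Now let $T\in\cT$. The real skew-symmetric matrix $A^TT^T$ has an orthonormal eigenbasis $e_1,\dots,e_n\in\CC^n$ with imaginary eigenvalues. So~\eqref{eq:scalar} applies to $e_k$ and $b_k=T^Te_k$, and
\[
2\scp TJ-\scp{TH}T=\sum_k\bigl(2\re e_k^*Jb_k-b_k^*Hb_k\bigr)\le\gamma\sum_ke_k^*Ce_k=\gamma\tr C.\qedhere
\]
\end{proof}

\begin{theorem}[Sharp bound for the gap]\label{thm:sharp}
For every $A$, every log-concave signal and all noise as in Section~\ref{sec:setup} it holds that
\[
\RE\le\frac{(\kappa+1)^2}{4\kappa}\,\RB.
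\]
For each $\kappa\ge1$, no smaller constant is valid for $\RE$, $\RV$ or $\RC$, even if signal and noise are Gaussian.
\end{theorem}
\begin{proof}
The inequality follows from Theorem~\ref{thm:sandwich}, Lemma~\ref{lem:pointwise} and $\RB=\EE\tr C$. For sharpness let $A=(1,1)^T$, $\xd\sim\cN(0,s)$ and $\varepsilon\sim\cN(0,\diag(\alpha,\beta))$. All three methods produce functions of $y_1+y_2$. Hence
\[
\RE\ge\Bigl(\frac1s+\frac4{\alpha+\beta}\Bigr)^{-1},\qquad\RB=\Bigl(\frac1s+\frac1\alpha+\frac1\beta\Bigr)^{-1}.
\]
The ratio of the right hand sides tends to $(\alpha+\beta)^2/(4\alpha\beta)$ as $s\to\infty$.
\end{proof}

\section{Learning a convex regularizer without extrapolation}
\label{sec:convex}

The potential obtained in Theorem~\ref{thm:sandwich} need not be convex, and we have no bound on the parameter $t$. We now turn to problem~\eqref{eq:bilevel} itself.

\subsection{Gaussian noise}

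For Gaussian noise, we add independent noise until the total noise is white, apply the posterior mean for white noise, and average over the added noise. We show that this is convex regularization, and that the averaging makes the gap quadratic in $\kappa-1$. The proof follows conditional expectations along the heat flow, as in the work of Klartag and Putterman~\cite{kp}. It also uses a variant of an inequality of Cordero-Erausquin, Fradelizi and Maurey~\cite{cfm}, which we prove by their method.

\begin{lemma}\label{lem:cfm}
Let $w$ have a law proportional to $e^{-\norm{w-w_0}^2/2}\nu(\mathrm dw)$ with a log-concave probability measure $\nu$. Then every polynomial $\varphi$ satisfies
\[
\Var\varphi(w)\le\norm{\EE\nabla\varphi}^2+\tfrac12\EE\norm{\nabla\varphi-\EE\nabla\varphi}^2.
\]
\end{lemma}
\begin{proof}
As for~\eqref{eq:BL}, we may assume that $\nu$ has a smooth positive density. Let $\delta$ refer to the law of $w$, and let $X=\nabla\psi$ with $\psi\in C_c^\infty$. Lemma~\ref{lem:bochner} and~\eqref{eq:BL} give
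\[
\EE(\delta X)^2\ge\EE\norm X^2+\EE\norm{\nabla X}_\Fro^2\ge\norm{\EE X}^2+2\EE\norm{X-\EE X}^2.
\]
Since $\EE\,\varphi\,\delta X=\EE\scp{\nabla\varphi}X$, the quantity $2\EE\,\varphi\,\delta X-\EE(\delta X)^2$ is at most the claimed bound. The functions $\delta\nabla\psi$ are dense among the square-integrable functions with mean zero~\cite{cfm}. So the supremum of this quantity over $\psi$ is $\Var\varphi$.
\end{proof}

\begin{theorem}[An explicit convex regularizer]\label{thm:convex}
Let the signal be log-concave and let $\varepsilon\sim\cN(0,\Sigma)$ with $\alpha I\mleq\Sigma\mleq\beta I$. With $\varepsilon'\sim\cN(0,\beta I-\Sigma)$ define
\begin{equation}\label{eq:Phi}
\Phi(z)=\beta\log\int e^{(\scp zx-\frac12\norm{Ax}^2)/\beta}\dd\pi(x),\qquad\phi(z)=\EE\,\Phi(z+A^T\varepsilon').
\end{equation}
Then $R=\phi^*-\frac12\norm{A\,\cdot}^2$ is convex, and for every $a\in\RR^n$
\[
\EE\scp a{\hat x_R(y)-\xd}^2\le\Bigl(1+\min\bigl\{\kappa-1,\,8(\sqrt\kappa-1)^2\bigr\}\Bigr)\,\EE\scp a{\bar x(y)-\xd}^2.
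\]
In particular, $\RC\le\bigl(1+\frac{81}8\gamma(\kappa)\bigr)\RB$.
\end{theorem}
\begin{proof}
The function $\Phi$ is convex. It is finite near $0$, since $\pi$ has an exponential moment. By Pr\'ekopa's theorem,
\[
\Phi(w+A^Tu)-\tfrac12\norm u^2=\beta\log\int e^{(\scp wx-\frac12\norm{Ax-u}^2)/\beta}\dd\pi(x)
\]
is either finite and concave in $u$, or identically $+\infty$. In the first case $\Phi(w+A^Tu)$ grows at most quadratically in $u$. Thus $\Phi$ and $\phi$ have the same domain, and its interior contains $\ran A^T$. In the interior $\Phi$ is smooth, and convexity allows us to differentiate under the expectation. So Lemma~\ref{lem:moreau} applies. Note that $\nabla\Phi(A^T\cdot)$ is the posterior mean for the noise $\cN(0,\beta I)$.

Let $\Gamma=\beta I-\Sigma$ and $y_s=y+\Gamma^{1/2}B_s$ for $s\in[0,1]$, where $B$ is an independent Brownian motion. The noise in $y_s$ has covariance $\Sigma_s=\Sigma+s\Gamma$, and
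\[
0\mleq\Gamma\mleq\rho_s\Sigma_s\qquad\text{with}\quad\theta_s=1+s(\kappa-1),\quad\rho_s=(\kappa-1)/\theta_s.
\]
Let $p_s$, $V_s$, $H_s$ and $\delta_s$ refer to $y_s$. Define the smooth function $u_s$ by $u_s(y_s)=\EE(\scp a\xd\mid y_s)$, and put $\ell=\scp a\xd-u_s(y_s)$ and $e(s)=\EE\ell^2$. By the first paragraph,
\begin{equation}\label{eq:RB}
\scp a{\hat x_R(y)}=\EE\bigl(u_1(y_1)\mid\xd,y\bigr).
\end{equation}

We first bound the derivatives of $u_s$. We condition on $y_s$ and let $w$ be the centered version of $\Sigma_s^{-1/2}A\xd$. Differentiation under the integral gives
\[
b:=\Sigma_s^{1/2}\nabla u_s=\EE(\ell w\mid y_s),\qquad M:=\Sigma_s^{1/2}\nabla^2u_s\,\Sigma_s^{1/2}=\EE(\ell ww^T\mid y_s).
\]
The polynomial $\scp bw+\frac12\scp w{Mw}$ has conditional covariance $\norm b^2+\frac12\norm M_\Fro^2$ with $\ell$. Its conditional variance is at most the same number, by Lemma~\ref{lem:cfm} and $\Cov(w\mid y_s)\mleq I$. The Cauchy--Schwarz inequality gives
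\begin{equation}\label{eq:reverse}
\norm b^2+\tfrac12\norm M_\Fro^2\le\EE(\ell^2\mid y_s).
\end{equation}
In particular, $X_s=\Gamma\nabla u_s$ and $\nabla X_s$ lie in $L^2(p_s)$. We apply Lemma~\ref{lem:bochner} to compactly supported cutoffs of $X_s$ and use Fatou's lemma. Since $H_s\mleq\Sigma_s^{-1}$, we obtain
\begin{equation}\label{eq:drift}
\begin{aligned}
\EE(\delta_sX_s)^2&\le\EE\bigl[\scp{H_sX_s}{X_s}+\tr((\Gamma\nabla^2u_s)^2)\bigr]\\
&\le\rho_s^2\,\EE\bigl[\norm b^2+\norm M_\Fro^2\bigr]\le2\rho_s^2\,e(s).
\end{aligned}
\end{equation}

Both $p_s$ and $p_su_s$ solve the heat equation $\partial_sf=\frac12\scp\Gamma{\nabla^2f}$. Hence $\partial_su_s=\frac12\scp\Gamma{\nabla^2u_s}-\scp{\nabla V_s}{X_s}$, and It\^o's formula reads
\begin{equation}\label{eq:ito}
\mathrm d\,u_s(y_s)=-\delta_sX_s(y_s)\dd s+\scp{\nabla u_s(y_s)}{\Gamma^{1/2}\dd B_s}.
\end{equation}
The coefficients are bounded in $L^2$ by~\eqref{eq:reverse}, \eqref{eq:drift} and $e(s)\le\Var\scp a\xd$. From $e(s)=\EE\scp a\xd^2-\EE u_s(y_s)^2$ we see that $e$ is absolutely continuous, with
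\[
e'(s)=2\EE\,u_s\delta_sX_s-\EE\scp{\nabla u_s}{X_s}=\EE\scp{\nabla u_s}{\Gamma\nabla u_s}\le\rho_s\,e(s).
\]
So $e(s)\le\theta_se(0)$. Jensen's inequality and~\eqref{eq:RB} give the first bound,
\[
\EE\scp a{\hat x_R(y)-\xd}^2\le e(1)\le\kappa\,e(0).
\]
The stochastic integral in~\eqref{eq:ito} has conditional mean zero given $\xd$ and $y$. Hence~\eqref{eq:RB} and~\eqref{eq:drift} give the second bound,
\[
\norm{\scp a{\hat x_R-\bar x}}_p\le\int_0^1\rho_s\sqrt{2\theta_se(0)}\dd s=2(\sqrt\kappa-1)\sqrt{2e(0)}.
\]

Finally, for $\kappa>1$ the ratios of $\kappa-1$ and $8(\sqrt\kappa-1)^2$ to $\gamma(\kappa)$ are $4\kappa/(\kappa-1)$ and $32\kappa/(\sqrt\kappa+1)^2$. The first decreases, the second increases, and both equal $81/8$ at $\sqrt\kappa=9/7$.
\end{proof}

\subsection{Nearly white noise}

For a fixed problem, the factor $81/8$ disappears as the noise approaches white Gaussian noise. Here the noise need not be Gaussian.

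\begin{theorem}[Convex regularizers suffice to leading order]\label{thm:nearly-white}
Fix an injective $A$, a log-concave signal with a density on $\RR^n$, and $D$ as in Section~\ref{sec:setup} with $\kappa>1$. For $\tau\in[0,1]$ let the noise have a density proportional to $\exp\bigl(-(1-\tau)\norm\cdot^2/(2\alpha)-\tau D\bigr)$, which has the condition number $\kappa_\tau=(1-\tau+\tau/\kappa)^{-1}$. Then, as $\tau\to0$,
\[
\RC=\RE+o(\tau^2)\qquad\text{and}\qquad\RC-\RB\le(1+o(1))\,\gamma(\kappa_\tau)\,\RB.
\]
The error terms depend on $A$, $\pi$ and $D$.
\end{theorem}
\begin{proof}
We mark all objects with the index $\tau$, and constants $c$ do not depend on $\tau$. By~\eqref{eq:BL} and injectivity, $C_\tau$ is uniformly bounded, and hence so is $J_\tau$. It follows that $\EE(\norm\varepsilon^2\mid y)\le c(1+\norm y^2)$. Another application of~\eqref{eq:BL} shows that
\[
\partial_\tau\bar x_\tau(y)=-\Cov\bigl(\xd,\,D(\varepsilon)-\norm\varepsilon^2/(2\alpha)\bigm|y\bigr)
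\]
is bounded by $c(1+\norm y)$. So $d_\tau=(\bar x_\tau-\bar x_0)/\tau$ satisfies the same bound and converges pointwise to a map $d_0$. The densities $p_\tau$ converge to $p_0$ locally uniformly, and they have a common majorant with finite second moment. Let $\Delta=\dist(d_0,\cG_0)^2$ in $L^2(p_0)$.

We have $\bar x_0=\nabla\Phi(A^T\cdot)$, where $\Phi$ is given by~\eqref{eq:Phi} with $\alpha$ in place of $\beta$. So $\bar x_0\in\cG_\tau$, and $\RE-\RB=\tau^2\norm{d_\tau-f_\tau}_{p_\tau}^2$, where $f_\tau$ is the projection of $d_\tau$ onto $\cG_\tau$. The maps $f_\tau$ are bounded in $L^2(p_\tau)$. Their weak limit points in $L^2_{\textnormal{loc}}$ lie in $\cG_0$, and lower semicontinuity gives
\[
\liminf_{\tau\to0}\tau^{-2}(\RE-\RB)\ge\Delta.
\]

At $z=A^Ty$ we have $\nabla^2\Phi=C_0/\alpha\succ0$ and $I-A\nabla^2\Phi A^T=\alpha H_0$. We claim that $H_0\succ0$. Write $y=\tilde y+\tilde\varepsilon$ with an independent $\tilde\varepsilon\sim\cN(0,\frac\alpha2I)$, so that $\tilde y$ has a smooth log-concave density $e^{-\tilde V}$. As this density is integrable, no nonzero vector lies in the kernel of $\nabla^2\tilde V$ at every point. The Brascamp--Lieb inequality~\cite[Theorem 4.1]{bl} gives
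\[
\Cov(\tilde y\mid y)\mleq\EE\bigl((\nabla^2\tilde V(\tilde y)+\tfrac2\alpha I)^{-1}\bigm|y\bigr)\prec\tfrac\alpha2I,
\]
and so $H_0=\frac2\alpha I-\frac4{\alpha^2}\Cov(\tilde y\mid y)\succ0$.

Consequently, for $\phi\in C_c^\infty$ and small $\tau$, Lemma~\ref{lem:moreau} applies to $\Phi+\tau\phi$. This gives $\RC-\RB\le\tau^2\norm{d_\tau-\nabla\phi(A^T\cdot)}_{p_\tau}^2$. Dominated convergence and the density in Lemma~\ref{lem:span} yield
\[
\limsup_{\tau\to0}\tau^{-2}(\RC-\RB)\le\Delta.
\]
Since $\RE\le\RC$, the first claim follows. The second follows from Theorem~\ref{thm:sharp}, because $\gamma(\kappa_\tau)/\tau^2$ and $\RB$ have positive limits.
\end{proof}

\subsection{Slowly varying noise}

If the noise level varies slowly in space, then $\kappa$ may be huge although the noise is almost white in each neighborhood. The regularizer should then be weighted with the local noise level. To reach the posterior mean in this way, we integrate out each coordinate at its own temperature. Such iterated integrals are known in statistical physics as multi-bath free energies~\cite{contucci}.

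\begin{theorem}[Only the local variation of the noise matters]\label{thm:local}
Let $\varepsilon\sim\cN(0,\Sigma)$ with $\Sigma=\diag(\sigma_1^2,\dots,\sigma_m^2)$. Let $\xd$ have a density proportional to $e^{-W}$, where
\[
W(x)=\tfrac\eta2\norm x^2+\sum_j\psi_j(x)
\]
with $\eta>0$ and finitely many convex $\psi_j\colon\RR^n\to\RR$. Assume that $\sum_j|\partial_i\psi_j|\le L_\psi$ almost everywhere for each $i$. Let $L_A$ be the operator norm of the matrix $(|A_{ki}|/\sigma_k)_{ki}$, and put $L=(L_A^2+L_\psi^2)/\eta$. Assume that there are $s_i,t_j>0$ and $h\ge0$ with $h^2L\le2$ such that
\[
|\sigma_k^2/s_i-1|\le h\ \text{ if }A_{ki}\ne0,\qquad|t_j/s_i-1|\le h\ \text{ if $\psi_j$ depends on $x_i$}.
\]
Then
\[
\RC\le\bigl(1+8L(L+2)h^2\bigr)\,\RB.
\]
\end{theorem}
\begin{proof}
\emph{The regularizer.} Let $F(x)=\frac\eta2\sum_is_ix_i^2+\sum_jt_j\psi_j(x)$ and define
\begin{align*}
\Phi_n(z,x)&=\scp zx-\tfrac12\norm{Ax}^2-F(x),\\
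\Phi_{i-1}(z,x_1,\dots,x_{i-1})&=s_i\log\int e^{\Phi_i(z,x_1,\dots,x_i)/s_i}\dd x_i,\qquad i=n,\dots,1.
\end{align*}
Each $\Phi_i$ is convex in $z$ by H\"older's inequality. By Pr\'ekopa's theorem it is strongly concave in $x$, and $\Phi_i(w+A^Tu,x)-\frac12\norm u^2$ is jointly concave in $(u,x)$. By induction,
\[
-c(1+\norm z^2+\norm x^2)\le\Phi_i\le c(1+\norm z^2)-\norm x^2/c
\]
for some $c>0$. So the first derivatives of $\Phi_i$ grow at most linearly, and we may differentiate under the integrals (almost everywhere in $x$). In particular, Lemma~\ref{lem:moreau} applies to $\phi=\Phi_0$ and gives a convex $R$.

We fix $y$ and $z=A^Ty$. Let $\tilde X$ be the random vector whose $i$-th entry, given the previous ones, has the density $\tilde\rho_i=e^{(\Phi_i-\Phi_{i-1})/s_i}$. These densities are uniformly strongly log-concave, with modes of at most linear growth. Hence $\tilde X$ has finite second moments. Differentiating the recursion gives
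\[
\hat x_R(y)=\EE\tilde X,\qquad\partial_i\log\tilde\rho_i(\tilde X)=s_i^{-1}\EE\bigl(\partial_{x_i}\Phi_n(z,\tilde X)\mid\tilde X_1,\dots,\tilde X_i\bigr).
\]
The posterior is proportional to $e^{-U}$ with $U(x)=\frac12\norm{\Sigma^{-1/2}(Ax-y)}^2+W(x)$. A sample $X$ from it has conditional densities $\rho_i$ with
\[
\partial_i\log\rho_i(X)=-\EE\bigl(\partial_iU(X)\mid X_1,\dots,X_i\bigr).
\]

\emph{A coupling.} We use the coupling of Knothe~\cite{knothe}. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $(0,1)$, and let $X_i$ and $\tilde X_i$ be the $\omega_i$-quantiles of $\rho_i$ and $\tilde\rho_i$. The first $i$ entries of $X$, of $\tilde X$ and of $\omega$ generate the same $\sigma$-algebra.

Fix $\omega_1,\dots,\omega_{i-1}$, and let $q$ and $\tilde q$ be the two quantile functions. The function $k=\rho_i\circ q=1/q'$ has the derivative $(\partial_i\log\rho_i)\circ q$, and likewise for $\tilde k=1/\tilde q'$. Integration by parts gives
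\[
\int_0^1(\tilde q-q)(\tilde k-k)'\dd\omega_i=\int_0^1\frac{(\tilde k-k)^2}{k\tilde k}\dd\omega_i\ge0.
\]
There are no boundary terms. Indeed, near $0$ the monotone $L^2$ functions $q,\tilde q$ are $o(\omega_i^{-1/2})$. The functions $k,\tilde k$ vanish at $0$ and have derivatives in $L^2$, so they are $O(\omega_i^{1/2})$. The same argument applies near $1$.

We take expectations and sum over $i$. With $Z=\tilde X-X$ and $S=\diag(s_i)$ this gives
\begin{equation}\label{eq:knothe}
\EE\scp Z{S^{-1}\nabla_x\Phi_n(z,\tilde X)+\nabla U(X)}\ge0.
\end{equation}

\emph{The estimate.} Put $\tilde A=\Sigma^{-1/2}A$ and $K=S^{-1}A^T\Sigma^{1/2}-\tilde A^T$. Then
\[
S^{-1}\nabla_x\Phi_n(z,x)=-\nabla U(x)+K\Sigma^{-1/2}(y-Ax)+r(x),
\]
where $r_i=\sum_j(1-t_j/s_i)\partial_i\psi_j$ and $K_{ik}=(\sigma_k^2/s_i-1)\tilde A_{ki}$. The assumptions give
\[
\norm r\le hL_\psi\sqrt n,\qquad\norm K_{\textnormal{op}}\le hL_A\le\sqrt{2\eta},\qquad\norm K_\Fro\le hL_A\sqrt n.
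\]
By~\eqref{eq:knothe} and the convexity of the $\psi_j$,
\begin{align*}
\eta\,\EE\norm Z^2+\EE\norm{\tilde AZ}^2&\le\EE\scp Z{\nabla U(\tilde X)-\nabla U(X)}\\
&\le\EE\scp Z{K\Sigma^{-1/2}(y-AX)+r(\tilde X)}-\EE\scp Z{K\tilde AZ}.
\end{align*}
The last term, including its sign, is at most $\frac\eta2\EE\norm Z^2+\EE\norm{\tilde AZ}^2$. Hence
\[
\norm{\hat x_R(y)-\bar x(y)}^2\le\EE\norm Z^2\le\frac4{\eta^2}\,\EE\norm{K\Sigma^{-1/2}(y-AX)+r(\tilde X)}^2.
\]
After averaging over $y$, the vector $\Sigma^{-1/2}(y-AX)$ is standard Gaussian. Therefore
\[
\RC-\RB\le\frac{8h^2(L_A^2+L_\psi^2)\,n}{\eta^2}=\frac{8h^2L\,n}\eta.
\]

It remains to bound $\RB$ from below. Integration by parts gives $\EE\scp{\xd-\bar x(y)}{\nabla U(\xd)}=n$ and $\EE\scp\xd{\nabla W(\xd)}=n$. The second identity implies
\[
\EE\norm{\nabla W}^2\le\eta n+\tfrac12L_\psi^2n+\tfrac12\EE\norm{\nabla W}^2.
\]
So $\EE\norm{\nabla U}^2=\norm{\tilde A}_\Fro^2+\EE\norm{\nabla W}^2\le n\eta(L+2)$. The first identity and the Cauchy--Schwarz inequality now give $n/\eta\le(L+2)\RB$.
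\end{proof}

\begin{remark}
Let $A$ be a convolution with a fixed kernel of finite width, let the $\psi_j$ be the terms of a discrete total variation, and let $\sigma_k=\sigma(k/n)$ with a Lipschitz function $\log\sigma$. Then $h=O(1/n)$ and $L$ is bounded. So the relative gap is $O(n^{-2})$, however ill-conditioned $A$ is.

The exponent of $h$ is optimal. For $A=(1,1)^T$, $\xd\sim\cN(0,1)$ and noise variances $1\pm h$, the formulas in the proof of Theorem~\ref{thm:sharp} give a relative gap of at least $2h^2/3$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Our bounds also apply if the data term carries a fixed positive definite noise weight $\Omega$. One only has to multiply $A$, $y$ and $\varepsilon$ by $\Omega^{1/2}$. Suppose that the noise is Gaussian and that $\Omega^{1/2}\Sigma\Omega^{1/2}$ has its spectrum in $[1-\rho,1+\rho]$ with $\rho<1$. Then Theorem~\ref{thm:sharp} gives the factor $1/(1-\rho^2)$. With extrapolation, a covariance that is wrong by $30\%$ thus costs less than $10\%$ of the Bayes risk. Together with Theorem~\ref{thm:convex} we can say:
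\begin{quote}
For log-concave signals and Gaussian noise, a learned convex regularizer cancels errors in the noise covariance to first order, uniformly in the dimension and in the forward operator.
\end{quote}

In the deconvolution experiment of~\cite{banert} one has $\kappa=400$, so the worst-case factor is about $100$. The observed gap between quadratic and affine reconstruction is below $2\%$. The signals used there do not satisfy the assumptions of Theorem~\ref{thm:local}, but the noise level varies smoothly, and the theorem points to this as a possible reason.

Banert et al.\ characterized when Lavrentiev regularization attains the best affine risk~\cite[Theorem 6.1]{banert}. The corresponding statement for nonlinear variational methods involves independence.

\begin{theorem}[Problems without a gap]\label{thm:nogap}
Let $A$ be injective, let the signal be log-concave, and let $\varepsilon\sim\cN(0,\Sigma)$. Let $\Pi_1,\dots,\Pi_l$ be the orthogonal projections onto the eigenspaces of $\Sigma$. The following are equivalent:
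\begin{enumerate}
\item $\RC=\RB$;
\item $\RE=\RB$;
\item the vectors $\Pi_1A\xd,\dots,\Pi_lA\xd$ are independent.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement implies the second. The second gives $\bar x\in\cG$, so $AJ=\Cov(A\xd\mid y)\Sigma^{-1}$ is symmetric for all $y$. Then $\Cov(A\xd\mid y)$ commutes with $\Sigma$ and is block diagonal. Let $\nu$ be the law of $A\xd$. The matrix $\Cov(A\xd\mid y)$ is the Hessian, at $\Sigma^{-1}y$, of the logarithmic Laplace transform of $e^{-\scp u{\Sigma^{-1}u}/2}\nu(\mathrm du)$. So this Laplace transform factorizes over the eigenspaces. The Gaussian weight factorizes as well, and $\nu$ is a product measure.

Under the third statement the posterior of $A\xd$ is a product. Then $AJ$ is symmetric, and $0\mleq AJ\mleq I$ by~\eqref{eq:BL}. So $A\bar x=\nabla\psi$ with $0\mleq\nabla^2\psi\mleq I$. Since $\nabla\psi\in\ran A$, we can write $\psi(y)=\phi(A^Ty)$. As $A$ is injective, $\bar x(y)=\nabla\phi(A^Ty)$, and Lemma~\ref{lem:moreau} gives the first statement.
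\end{proof}

Some gaps are therefore invisible to the linear theory. Consider denoising of a signal with i.i.d.\ log-concave, non-Gaussian entries of variance $s>0$. The regularizer $\frac1{2s}\scp{x-\EE\xd}{\Sigma(x-\EE\xd)}$ gives the best affine map for every $\Sigma$. On the other hand, the Darmois--Skitovich theorem~\cite{kagan} says that two independent linear forms in independent variables cannot share a non-Gaussian variable. Applied to $(\Pi_k\xd)_i$ and $((I-\Pi_k)\xd)_i$, it shows that the third statement forces all $\Pi_k$ to be diagonal. So $\RV>\RB$ as soon as $\Sigma$ is not diagonal.

\section{Conclusion}
\label{sec:conclusion}

For log-concave signals, the gap of extrapolated regularization is bounded by an average of linear gaps. Its worst case is given exactly by the Kantorovich constant of the noise, even for non-Gaussian noise. For Gaussian noise, plain convex regularization has a worst-case gap of the same order. In the local models of Theorem~\ref{thm:local}, only the local variation of the noise level enters.

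Three questions remain open. The first is whether $\RC\le(1+\gamma(\kappa))\RB$ holds in general. The second is whether a uniform bound of the order $\gamma(\kappa)$ holds for the relative gap of convex regularization under non-Gaussian noise. The third is how many training pairs are needed before learning the noise model pays off.

\begin{thebibliography}{99}

\bibitem{alberti}
G.~S. Alberti, E.~De~Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria.
Learning the optimal Tikhonov regularizer for inverse problems.
\emph{Advances in Neural Information Processing Systems}, 34:25205--25216, 2021.

\bibitem{banert}
S.~Banert, C.~Brauer, D.~Lorenz, and L.~Tondji.
Why the noise model matters: A performance gap in learned regularization.
arXiv:2510.12521, 2025.

\bibitem{behrens}
A.~Behrens, M.~Iske, M.~Jiang, P.~Maass, and S.~Neumayer.
A remark on an error analysis for classical and learned Tikhonov regularization schemes.
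arXiv:2604.00759, 2026.

\bibitem{bl}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem{contucci}
P.~Contucci, J.~Kurchan, and E.~Mingione.
Equilibrium and dynamics of a multi-bath Sherrington--Kirkpatrick model.
\emph{Journal of Physics A}, 52:324001, 2019.

\bibitem{cfm}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\emph{Journal of Functional Analysis}, 214:410--427, 2004.

\bibitem{darbon}
J.~Darbon and G.~P. Langlois.
On Bayesian posterior mean estimators in imaging sciences and Hamilton--Jacobi partial differential equations.
\emph{Journal of Mathematical Imaging and Vision}, 63:821--854, 2021.

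\bibitem{gribonval}
R.~Gribonval.
Should penalized least squares regression be interpreted as maximum a posteriori estimation?
\emph{IEEE Transactions on Signal Processing}, 59:2405--2410, 2011.

\bibitem{machart}
R.~Gribonval and P.~Machart.
Reconciling ``priors'' \& ``priors'' without prejudice?
\emph{Advances in Neural Information Processing Systems}, 26:2193--2201, 2013.

\bibitem{gn-prox}
R.~Gribonval and M.~Nikolova.
A characterization of proximity operators.
\emph{Journal of Mathematical Imaging and Vision}, 62:773--789, 2020.

\bibitem{gn-bayes}
R.~Gribonval and M.~Nikolova.
On Bayesian estimation and proximity operators.
\emph{Applied and Computational Harmonic Analysis}, 50:49--72, 2021.

\bibitem{hamarik}
U.~H\"amarik, R.~Palm, and T.~Raus.
Extrapolation of Tikhonov and Lavrentiev regularization methods.
\emph{Journal of Physics: Conference Series}, 135:012048, 2008.

\bibitem{hormander}
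L.~H\"ormander.
$L^2$ estimates and existence theorems for the $\bar\partial$ operator.
\emph{Acta Mathematica}, 113:89--152, 1965.

\bibitem{hurault}
S.~Hurault, A.~Leclaire, and N.~Papadakis.
Gradient step denoiser for convergent plug-and-play.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem{kagan}
A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao.
\emph{Characterization Problems in Mathematical Statistics}.
Wiley, 1973.

\bibitem{kp}
B.~Klartag and E.~Putterman.
Spectral monotonicity under Gaussian convolution.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 32:939--967, 2023.

\bibitem{knothe}
H.~Knothe.
Contributions to the theory of convex bodies.
\emph{Michigan Mathematical Journal}, 4:39--52, 1957.

\bibitem{lepeutrec}
D.~Le~Peutrec.
On Witten Laplacians and Brascamp--Lieb's inequality on manifolds with boundary.
arXiv:1607.08714, 2016.

\bibitem{liu}
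K.~Liu.
Can one regularizer reproduce posterior means at two noise levels?
arXiv:2609.13926, 2026.

\bibitem{louchet}
C.~Louchet and L.~Moisan.
Posterior expectation of the total variation model: Properties and experiments.
\emph{SIAM Journal on Imaging Sciences}, 6:2640--2684, 2013.

\bibitem{marshall}
A.~W. Marshall and I.~Olkin.
Matrix versions of the Cauchy and Kantorovich inequalities.
\emph{Aequationes Mathematicae}, 40:89--93, 1990.

\bibitem{moreau}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{reehorst}
E.~T. Reehorst and P.~Schniter.
Regularization by denoising: Clarifications and new interpretations.
\emph{IEEE Transactions on Computational Imaging}, 5:52--67, 2019.

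\bibitem{watson}
G.~S. Watson.
Serial correlation in regression analysis. I.
\emph{Biometrika}, 42:327--341, 1955.

\end{thebibliography}

\end{document}
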